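# Surrogate Constraints for the Knapsack Problem with Setups under Class Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the knapsack problem with setups, whose standard model has one linking constraint per item. Furini, Monaci and Traversi compared this model with a column generation model and with a model having one surrogate constraint per class, within an enumeration that opens or deletes classes. We ask how many surrogate constraints, chosen once for a given instance, reproduce the bounds of the first two models at every node of such an enumeration. For the standard model, one constraint per class suffices, and its weights can be computed in linear time. The same holds for the column generation model if each class fits in the knapsack as a whole. In general, $\Theta(1/\varepsilon)$ constraints per class are sufficient, and in the worst case necessary, to reproduce all column generation bounds within $\varepsilon$ times the optimal value, negative bounds being counted as zero. This number does not depend on the size of the instance, although finding the constraints requires solving knapsack problems. Reproducing these bounds exactly on $n$ items may require $2^{\Omega(n/\log n)}$ valid inequalities in the original variables.

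*Keywords:* Knapsack Problems, Surrogate Constraints, Column Generation, Relaxations, Branch-and-Bound Algorithms.

## 1. Introduction

In the *Knapsack Problem* (KP) one is given $n$ items with profits $p_j$ and weights $w_j$, and looks for a most profitable subset of weight at most $C$. In the *Knapsack Problem with Setups* (KPS) the items are divided into classes $K_i$, $i\in I=\{1,\dots,m\}$. Using class $i$ costs $f_i$ and takes up $s_i$ units of capacity.

Branch-and-bound algorithms for KPS and its variants were given in [1, 15, 20], and a formulation with one variable per subset of a class goes back to [3]. Dynamic programming algorithms were proposed in [4, 17], and an approach based on a sequence of integer programs in [6]. The approximability of the problem was studied in [17].

Furini, Monaci and Traversi [9] compared three models within one enumeration scheme, which branches on classes. Model M1 links each item to its class by a separate constraint. Model M2 replaces the constraints of a class by one weighted sum, called a surrogate constraint. Model M3 is solved by column generation. The two choices of surrogate weights tested in [9] gave average gaps of roughly 2% to 12%, against at most 2.3% for M1, and the resulting algorithm was not competitive. This leaves a natural question. Is the loss caused by the small number of constraints or by the choice of weights, and how many surrogate constraints are really needed?

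At a single node the answer is known. Aggregating constraints with optimal dual multipliers preserves the value of a Linear Programming (LP) relaxation; see [10, 18]. Chen, Günlük and Lodi [5] showed that one cut per block recovers a Dantzig–Wolfe bound at the root. These constructions use the dual solution of one LP, and that solution changes after branching. We look for constraints that serve all nodes at once.

**Paper Contributions.** Let $z^*$ be the optimal value. A node opens some classes and deletes some others, and the constraints may depend on all the data of the instance.

- One surrogate constraint per class gives a bound at least as strong as that of M1 at every node (Theorem 1). The weights are explicit and do not depend on $C$ or on the other classes. If every class fits in the knapsack, the three models then have identical bounds, whereas the weights of [9] can force an exponentially larger tree.
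- For every instance, $O(1/\varepsilon)$ surrogate constraints per class give the bound of M3 at every node within $\varepsilon z^*$, negative bounds being counted as zero (Theorem 2). This order is best possible in the worst case (Theorem 3).
- Obtaining the bounds of M3 exactly may require $2^{\Omega(n/\log n)}$ constraints, even if arbitrary valid inequalities in the variables of M1 are allowed (Theorem 4).

These results concern the size and strength of the models. We report no computational experiments.

Throughout, profits and weights are positive integers and setups are non-negative integers. As in [9], we assume $f_i<\sum_{j\in K_i}p_j$, and $s_i+w_j\le C$ for $j\in K_i$. We write $a^+=\max\{a,0\}$.

As an illustration we use *Example 1* of [9], in which $C=152$. The first class has $f_1=s_1=10$ and items $(p_j,w_j)=(84,75),(75,72)$. The second has $f_2=9$, $s_2=6$ and items $(70,64),(71,78)$. The optimal value is 132.

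Section 2 recalls the models and defines the node bounds. Sections 3 and 4 give the constructions for M1 and M3, respectively. Section 5 proves the lower bounds, using instances built in the Appendix, and Section 6 concludes.

## 2. Models and node bounds for KPS

### 2.1. The three models

Model M1 has binary variables $x_j$ for the items and $y_i$ for the classes:

$$\max\ \sum_j p_jx_j-\sum_i f_iy_i \tag{1}$$

$$\sum_j w_jx_j+\sum_i s_iy_i\le C \tag{2}$$

$$x_j\le y_i\qquad i\in I,\ j\in K_i. \tag{3}$$

Its LP relaxation is called LP1.

For $S\subseteq K_i$ let $P_S=\sum_{j\in S}p_j-f_i$ and $W_S=\sum_{j\in S}w_j+s_i$. The set $S$, possibly empty, is a *column* if $W_S\le C$. We denote the columns of class $i$ by $\mathscr S_i$. Non-negative weights $\overline w_j$ define the *surrogate constraint*

$$\sum_{j\in K_i}\overline w_jx_j\le C_i^{\overline w}\,y_i,\qquad\text{where }\ C_i^{\overline w}=\max_{S\in\mathscr S_i}\sum_{j\in S}\overline w_j. \tag{4}$$

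For a finite family $\mathcal F$ of such constraints, M2($\mathcal F$) is obtained from M1 by replacing (3) with $\mathcal F$. Its LP relaxation keeps all variables in $[0,1]$. Model M2 of [9] is the case of one constraint per class.

Model M3 has a binary variable $\xi_S$ for each column. It maximizes $\sum_S P_S\xi_S$ subject to $\sum_S W_S\xi_S\le C$ and $\sum_{S\in\mathscr S_i}\xi_S\le1$ for all $i$. Its LP relaxation is called LP3.

### 2.2. Bounds at a node

**Definition 1.** A *node* $\nu$ declares each class *open*, *closed* or *free*, in such a way that the setup capacities of the open classes sum to at most $C$. Closed classes are deleted together with their items. An open class has $y_i=1$, or $\sum_{S\in\mathscr S_i}\xi_S=1$ in M3. The LP bounds of M1, M2($\mathcal F$) and M3 at $\nu$ are denoted by $U_1(\nu)$, $U_{\mathcal F}(\nu)$ and $U_3(\nu)$.

This is how branching decisions are imposed in [9, Section 4.2]. For $\lambda\ge0$ put

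$$r_j(\lambda)=p_j-\lambda w_j,\qquad h_i(\lambda)=\sum_{j\in K_i}r_j(\lambda)^+-f_i-\lambda s_i,\qquad g_i(\lambda)=\max_{S\in\mathscr S_i}(P_S-\lambda W_S).$$

Both $h_i$ and $g_i$ are convex, piecewise linear and non-increasing. The following facts are standard.

**Observation 1.** *At every node,*

$$U_3(\nu)=\min_{\lambda\ge0}\Big\{\lambda C+\sum_{i\text{ open}}g_i(\lambda)+\sum_{i\text{ free}}g_i(\lambda)^+\Big\}, \tag{5}$$

*and $U_1(\nu)$ is given by the same formula with $h_i$ in place of $g_i$. Moreover, $U_3(\nu)\le U_{\mathcal F}(\nu)$ for every $\mathcal F$.*

*Proof.* Dualize the capacity constraint. For a given $y_i$, the best contribution of class $i$ is $h_i(\lambda)y_i$ in LP1. It is $g_i(\lambda)y_i$ in LP3, where $y_i=\sum_{S\in\mathscr S_i}\xi_S$. The formulas follow from LP duality. For the last claim, set $x_j=\sum_{S\ni j}\xi_S$ as in [9, Observation 2]. This preserves profit and weight, and (4) holds because each column satisfies it with $y_i=1$. □

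For a fractional point $(x,y)$, the net profit and the load of class $i$ are

$$P_i=\sum_{j\in K_i}p_jx_j-f_iy_i,\qquad W_i=\sum_{j\in K_i}w_jx_j+s_iy_i.$$

If the point satisfies (2), then for every $\lambda\ge0$ its objective value is at most

$$\lambda C+\sum_i(P_i-\lambda W_i). \tag{6}$$

Both of our constructions compare (6) with (5), one class at a time and for all $\lambda$ simultaneously.

## 3. Recovering the bounds of M1

### 3.1. Break weights

Let $\rho_i>0$ be the maximum of $P_S/W_S$ over all non-empty $S\subseteq K_i$, whether or not they are columns. This is the ratio of the *cumulative item* of [9], which merges the setup with the items up to the break item. It can be found in time linear in $|K_i|$ [9, Theorem 1].

**Definition 2.** The *break weights* of class $i$ are $\overline w_j=(p_j-\rho_iw_j)^+$, $j\in K_i$. The family of the $m$ corresponding constraints (4) is denoted by $\mathcal B$.

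The definition of $\rho_i$ gives $h_i(\rho_i)=0$, that is,

$$\sum_{j\in K_i}\overline w_j=f_i+\rho_is_i. \tag{7}$$

If the setup is shared among the items in proportion to these weights, every item with a positive share ends up with ratio exactly $\rho_i$. A similar break point underlies the projected perspective reformulation of a single semi-continuous variable [8].

**Theorem 1.** *For every instance and every node, $U_3(\nu)\le U_{\mathcal B}(\nu)\le U_1(\nu)$. If the constraints of $\mathcal B$ are weakened to*

$$\sum_{j\in K_i}(p_j-\rho_iw_j)^+x_j\le(f_i+\rho_is_i)\,y_i\qquad i\in I, \tag{8}$$

*which can be written down in $O(n)$ time, the bound equals $U_1(\nu)$ at every node.*

*Proof.* By (7), constraint (8) is a non-negative combination of constraints (3), and it is implied by the corresponding constraint of $\mathcal B$. In view of Observation 1, it suffices to show that the bound obtained with (8) is at most $U_1(\nu)$.

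Take a point that is feasible at $\nu$ with constraints (8), and any $\lambda\ge0$. An open class has $P_i-\lambda W_i\le h_i(\lambda)$, because $0\le x_j\le1$.

Now consider a free class. Constraint (8) gives $P_i-\rho_iW_i\le0$, so $P_i-\lambda W_i\le0$ for $\lambda\ge\rho_i$. For $\lambda<\rho_i$ we have $r_j(\lambda)^+\ge\overline w_j$ for every $j$. Hence

$$\sum_{j\in K_i}r_j(\lambda)x_j\le\sum_{j\in K_i}\overline w_jx_j+\sum_{j\in K_i}\big(r_j(\lambda)^+-\overline w_j\big).$$

Subtracting $(f_i+\lambda s_i)y_i$ and using (7) and (8), we obtain

$$P_i-\lambda W_i\le(\rho_i-\lambda)s_iy_i+\sum_{j\in K_i}r_j(\lambda)^+-f_i-\rho_is_i\le h_i(\lambda),$$

where the last step uses $y_i\le1$. Thus a free class always has $P_i-\lambda W_i\le h_i(\lambda)^+$. Substituting in (6) and minimizing over $\lambda$ gives the result. □

Some break weights may be zero, which is harmless when closed classes are deleted. To obtain a stand-alone integer model, one adds the surrogate constraint with unit weights for each class. The resulting model has $2m+1$ constraints, and its bounds still lie between $U_3$ and $U_1$.

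In Example 1 we have $\rho_1=149/157$ and $\rho_2=33/37$. After scaling, $\mathcal B$ consists of

$$2013x_1+1047x_2\le2013y_1,\qquad 478x_3+53x_4\le531y_2.$$

The root bound is 136.51. The values reported in [9] are 144.25 for M1, 140.18 and 139.5 for the two versions of M2, and 135.48 for M3.

Theorem 1 does not extend to arbitrary fixings of items. Take a class with $p_j=w_j=f_i=1$, $s_i=0$ and $2\le|K_i|\le C$. Close the other classes, and fix to zero all items except $j$. Then LP1 has value 0, and a family attains this value only if it contains a constraint supported on $j$ alone. All constraints (3) of the class are therefore needed.

### 3.2. The case in which every class fits

All benchmark instances tested in [9] satisfy

$$s_i+\sum_{j\in K_i}w_j\le C\qquad i\in I. \tag{9}$$

Under (9) we have $g_i=h_i$, and Theorem 1 gives $U_{\mathcal B}(\nu)=U_1(\nu)=U_3(\nu)$ at every node. The additional gap of M2 on those instances is thus entirely due to the choice of weights. In fact, a class that is ever fractional admits no other choice.

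**Observation 2.** *Assume (9), and let $\mathcal F$ contain exactly one constraint of class $i$, where $f_i+s_i>0$. Suppose that $U_{\mathcal F}(\nu)=U_1(\nu)$ at a node where LP1 has an optimal solution with $0<y_i<1$. Then the weights of that constraint are a positive multiple of the break weights.*

*Proof.* Let $\overline w$ be the weights of the constraint, and let $Q$ be the region it defines together with the variable bounds of class $i$. Under (9), every surrogate constraint is a non-negative combination of constraints (3). The given solution is therefore also optimal for the relaxation of M2($\mathcal F$). If $\lambda$ is an optimal multiplier of (2) in that relaxation, its class-$i$ part maximizes $P_i-\lambda W_i$ over $Q$.

This part can be scaled both up and down within $Q$, so the maximum is 0. Since $Q$ contains the region defined by (3), we get $h_i(\lambda)\le0$. Also $0=P_i-\lambda W_i\le h_i(\lambda)y_i$, so $h_i(\lambda)=0$. The function $h_i$ is convex and eventually negative, so it has only one root. Hence $\lambda=\rho_i$.

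By (7), some item has $r_j(\rho_i)>0$, which rules out $\overline w=0$. Scale $\overline w$ so that its sum is $f_i+\rho_is_i$. The point with $x_j=1$, all other items at 0 and $y_i=\overline w_j/(f_i+\rho_is_i)$ belongs to $Q$ and has value $r_j(\rho_i)-\overline w_j$. Hence $\overline w_j\ge r_j(\rho_i)^+$ for all $j$. The two sides have the same sum, so they are equal. □

The weights tested in [9] are $\overline w_j=w_j$ and $\overline w_j=1$.

**Observation 3.** *For every $m\ge2$ there is an instance satisfying (9) in which the root bound with break weights equals $z^*$. With either choice of weights from [9], every class-branching tree that reduces the bound to $z^*$ has at least $2^{m/2}$ nodes.*

*Proof.* Let $C=m$. Give each class $f_i=2$, $s_i=0$, and two items of weight 1 with profits 3 and 1. Then $\rho_i=1$, so the root bound is at most $m$. Taking the first item of every class attains this value.

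Both choices from [9] give the constraint $x_j+x_{j'}\le2y_i$. At a node with $a$ free classes and $b$ open classes, take the first item of each of these classes, with $y_i=1/2$ in the free ones. The value $2a+b$ exceeds $m$ whenever $a>m/2$. Thus no node of depth less than $m/2$ is a leaf. □

## 4. Approximating the bounds of M3

We now drop assumption (9). Let $Z$ be the root value of LP3. A basic optimal solution of LP3 is integral in all classes but at most one. The integral classes together earn at most $z^*$, and so does any single column. Therefore

$$z^*\le Z\le2z^*,\qquad P_S\le Z\ \text{ for every column } S. \tag{10}$$

Approximating a convex function by a few linear pieces is a classical task (see, e.g., [19]). The difficulty here is that the errors of $m$ classes add up. We make the error of each class proportional to its load, so that (2) controls the total.

### 4.1. Constraints for one class

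We fix a class and omit its index. A column is *optimal at* $\lambda$ if it attains $g(\lambda)$. If $S$ is optimal at $\lambda$ and $S'$ is optimal at $\lambda'>\lambda$, the two optimality inequalities give

$$W_{S'}\le W_S\qquad\text{and}\qquad P_{S'}\le P_S. \tag{11}$$

The *pricing constraint at* $\mu\ge0$ is the surrogate constraint with weights $r_j(\mu)^+$. It is a cut of the kind used in [5]. Subsets of columns are columns, so its coefficient $C^{\overline w}$ equals $g(\mu)+f+\mu s$. It therefore implies

$$P-\mu W\le g(\mu)\,y. \tag{12}$$

**Observation 4.** *Let $Z>0$ and let $k$ be a positive integer. Suppose that a column $A$ with $P_A\ge-Z$ is optimal at $\Lambda\ge0$. There are at most $8k+3$ surrogate constraints, including the pricing constraint at $\Lambda$, with the following property. If a point with coordinates in $[0,1]$ satisfies them, and if $y=1$ or $g(\Lambda)\ge0$, then*

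$$P-\lambda W\le g(\lambda)+\frac{ZW}{kC}\qquad\text{for all }0\le\lambda\le\Lambda. \tag{13}$$

*Proof.* Under either hypothesis, the pricing constraint at any $\mu\le\Lambda$ gives $P-\mu W\le g(\mu)$. This settles the case $\Lambda=0$, so assume $\Lambda>0$.

*Case 1: $W_A>C/4$.* Each linear piece of $g$ on $[0,\Lambda]$ comes from a column. By (10) and (11), the profits of these columns lie in $[-Z,Z]$ and do not increase from left to right. Divide $[-Z,Z]$ into $8k$ intervals of length $Z/(4k)$, and group the pieces accordingly. This splits $[0,\Lambda]$ into at most $8k$ intervals. We take the pricing constraints at all their endpoints.

Let $[\mu,\mu']$ be the interval containing $\lambda$, and let $S$ and $S'$ be the columns of its first and last pieces. Then $W_S\ge W_{S'}$ and $P_S\le P_{S'}+Z/(4k)$. Hence the inequality

$$P-tW\le P_{S'}-tW_{S'}+\frac Z{4k}$$

holds at $t=\mu$ and at $t=\mu'$. Both sides are affine in $t$, so it holds at $t=\lambda$. This proves (13) when $W\ge C/4$. When $W<C/4$, we have $W<W_A$ and

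$$P-\lambda W\le g(\Lambda)+(\Lambda-\lambda)W\le P_A-\lambda W_A\le g(\lambda).$$

*Case 2: $W_A\le C/4$.* Put $\theta=8Z/C$. Divide $[0,\min\{\theta,\Lambda\}]$ into $8k$ equal intervals, and take the pricing constraints at their right endpoints and at $\Lambda$. For $\lambda\le\min\{\theta,\Lambda\}$, one of these endpoints $\mu$ satisfies $0\le\mu-\lambda\le Z/(kC)$. Then

$$P-\lambda W\le g(\mu)+(\mu-\lambda)W\le g(\lambda)+\frac{ZW}{kC}.$$

It remains to treat $\theta\le\lambda\le\Lambda$. We show that two more constraints cover this whole range with no error. For such $\lambda$, every column $S$ with $W_S>C/2$ has $P_S-P_A\le2Z<\lambda(W_S-W_A)$, and so

$$P_S-\lambda W_S<P_A-\lambda W_A. \tag{14}$$

Let $H$ be the set of items of the class with $w_j>C/2$. By (14), a column optimal at $\lambda$ has weight at most $C/2$. It thus avoids $H$, and it has room for any one further item outside $H$. It follows that

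$$g(\lambda)=\sum_{j\notin H}r_j(\lambda)^+-f-\lambda s. \tag{15}$$

Moreover, $A\cap H=\emptyset$. Since $A$ is optimal at $\Lambda$, we have $r_j(\lambda)\ge0$ for $j\in A$.

For $\mu\in\{\theta,\Lambda\}$, take the surrogate constraint with weights $r_j(\mu)^+$ on $A\cup H$ and zero elsewhere. In computing $C^{\overline w}$ we may restrict attention to columns whose items all have positive surrogate weight. Such a column is either contained in $A$, or meets $H$ and is subject to (14). The maximum is therefore attained by $A$, and the constraint reads

$$\sum_{j\in A\cup H}r_j(\mu)^+x_j\le y\sum_{j\in A}r_j(\mu).$$

The left side is convex in $\mu$ and the right side is affine. Hence the inequality also holds at $\mu=\lambda$, and

$$P-\lambda W\le(P_A-\lambda W_A)\,y+\sum_{j\notin A\cup H}r_j(\lambda)^+.$$

Either $y=1$, or $P_A-\lambda W_A\ge g(\Lambda)\ge0$. In both cases we may replace $y$ by 1 on the right. By (15), the right side is then $g(\lambda)$. □

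### 4.2. The complete family

Figure 1 applies Observation 4 twice to each class, once for nodes where the class is free and once for nodes where it is open. Here $\overline\lambda$ denotes the largest ratio $p_j/w_j$ in the class.

> **Algorithm** *Select_constraints*:
>
> set $k:=\lceil2/\varepsilon\rceil$; compute $Z$ and a minimizer $\lambda_0$ of (5) at the root;
>
> **for each** class **do**
>
> 1. add the pricing constraints at $0$ and at $\lambda_0$;
> 2. **if** $Z>0$ and $g(0)>0$, add the constraints of Observation 4 for $\Lambda^{\rm f}:=\min\{\lambda:g(\lambda)\le0\}$;
> 3. **if** $Z>0$ and $g(0)\ge-Z$, add the constraints of Observation 4 for the largest $\Lambda^{\rm o}\in[0,\overline\lambda]$ at which some optimal column has profit at least $-Z$.

*Figure 1: Construction of the family of Theorem 2.*

Step 2 is well defined because $g(\overline\lambda)\le0$ and $g(\Lambda^{\rm f})=0$, so a column optimal at $\Lambda^{\rm f}$ has non-negative profit. Step 3 is well defined because each column is optimal on a closed set of multipliers.

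**Theorem 2.** *For every instance and every $\varepsilon\in(0,1]$, the family $\mathcal F$ of Figure 1 has at most $16\lceil2/\varepsilon\rceil+8$ constraints per class, and at every node*

$$U_3(\nu)\le U_{\mathcal F}(\nu)\le\max\{U_3(\nu),0\}+\varepsilon z^*. \tag{16}$$

*Proof.* Each class receives at most $2+2(8k+3)$ constraints, and the first inequality is in Observation 1. Take an optimal solution of the relaxation of M2($\mathcal F$) at $\nu$. The pricing constraints at $\lambda_0$ show that, for every set $J$ of classes,

$$\sum_{i\in J}P_i\le\lambda_0C+\sum_{i\in I}g_i(\lambda_0)^+=Z.$$

There is nothing to prove if $U_{\mathcal F}(\nu)\le0$. Otherwise $Z>0$, and applying the inequality to all classes but one shows that $P_i\ge-Z$ for every $i$.

Consider a free class. If $g(0)\le0$, the pricing constraint at 0 gives $P-\lambda W\le0$ for all $\lambda\ge0$. Otherwise (13) holds for $\lambda\le\Lambda^{\rm f}$, and for larger $\lambda$ we have $P-\lambda W\le P-\Lambda^{\rm f}W\le0$ by (12). In all cases,

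$$P-\lambda W\le g(\lambda)^++\frac{ZW}{kC}\qquad\text{for all }\lambda\ge0.$$

Consider an open class. Since $-Z\le P\le g(0)$, step 3 was executed, and (13) holds for $\lambda\le\Lambda^{\rm o}$. We claim that some column $T$ optimal at $\Lambda^{\rm o}$ has $W_T\le W$. If $\Lambda^{\rm o}=\overline\lambda$, take $T=\emptyset$. Otherwise take the column of the piece of $g$ immediately to the right of $\Lambda^{\rm o}$. It has $P_T<-Z\le P$, and (12) gives $\Lambda^{\rm o}(W-W_T)\ge P-P_T>0$. This proves the claim. For $\lambda>\Lambda^{\rm o}$ it follows that

$$P-\lambda W\le g(\Lambda^{\rm o})-(\lambda-\Lambda^{\rm o})W\le P_T-\lambda W_T\le g(\lambda).$$

Thus an open class satisfies the inequality in (13) for all $\lambda\ge0$.

Finally, let $\lambda$ be a minimizer in (5) for the node $\nu$. Using (6), (2) and (10),

$$U_{\mathcal F}(\nu)\le U_3(\nu)+\frac Z{kC}\sum_iW_i\le U_3(\nu)+\frac Zk\le U_3(\nu)+\varepsilon z^*.\qquad\square$$

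The truncation at zero in (16) has no effect on enumeration, since the empty solution has value zero. Every node that branch-and-price fathoms by bound is also fathomed by M2($\mathcal F$), given the same incumbent and a tolerance of $\varepsilon z^*$.

The usual dynamic program for KP, run once per class, gives all pieces of $g_i$ and their columns. The family can thus be built in pseudo-polynomial time. Polynomial time is impossible unless P = NP. Indeed, by (16) the root bound is positive exactly when $z^*>0$, and for one class this is the decision version of KP.

## 5. Lower bounds on the number of constraints

Parametric 0–1 programs can have very many breakpoints [2]. This alone does not force many constraints, because linear programs with few constraints can also have exponentially many breakpoints [16]. We therefore build a class in which a prescribed polygon of (weight, profit) pairs is also a planar *section* of the convex hull of the columns. Every constraint then acts on that plane as a single half-plane.

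Consider a set

$$\Gamma=\{(u(\chi),v(\chi)):\ \chi\in\{0,1\}^q,\ B\chi=b\},$$

where $B$, $b$ and the linear forms $u,v$ have integer coefficients. For integers $1\le\kappa\le\ell$, we call $\Gamma$ *admissible* if:

- $\Gamma\subseteq[0,2^\kappa)\times[0,2^\ell)$, and some point of $\Gamma$ has two positive coordinates;
- each point of $\Gamma$ maximizes $v-\lambda u$ over $\Gamma$ for some $\lambda\ge1$.

Our instances have one *main class* and $\kappa$ one-item *selector classes*, numbered $0,\dots,\kappa-1$. For $\eta\in\{0,1\}^\kappa$, let $\nu_\eta$ be the node that opens the main class and fixes $y_i=\eta_i$ for the selectors. Put $\tau(\eta)=\sum_i2^i(1-\eta_i)$.

**Observation 5.** *For every admissible $\Gamma$ there are such an instance, with at most $q+O(\ell)$ items, and an affine map $\Phi$ from $\mathbb R^2$ to the item variables of the main class, with the following properties. Let $\Psi(\eta,v)$ be the point with main items $\Phi(\tau(\eta),v)$, selector items 0, and $y$ as fixed by $\nu_\eta$.*

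*(a) For $0\le v\le2^\ell$, the point $\Psi(\eta,v)$ is feasible for LP1 at $\nu_\eta$ and has objective value $v$.*

*(b) If $(\tau(\eta),v)\in\Gamma$, then $\Psi(\eta,v)$ is a convex combination of feasible solutions of M1, and $U_3(\nu_\eta)=v$.*

*(c) $z^*\le\kappa+\max\{v:(u,v)\in\Gamma\}$.*

The proof is in the Appendix. Note that $\Psi$ is affine in $(\eta,v)$.

### 5.1. Approximate bounds

The next proof counts how many test points one inequality can cut off, as in the hiding set method of [12].

**Theorem 3.** *For every integer $R\ge1$ there is an instance with $O(R)$ items and $z^*>0$ with the following property. For every family $\mathcal F$ with at most $R$ surrogate constraints per class, some node has $U_3(\nu)\ge0$ and*

$$U_{\mathcal F}(\nu)\ge U_3(\nu)+\frac{z^*}{6R+2}.$$

*Hence (16) requires $\Omega(1/\varepsilon)$ constraints per class in the worst case.*

*Proof.* Put $d=3R$ and $L=2^{d+1}$, and let $\Gamma=\{(2^t,Lt):t=0,\dots,d\}$. This set is described by $d+1$ binary variables that sum to 1. It is admissible with $\kappa=d+1$ and $\ell=2d+2$, since point $t$ is optimal for $\lambda=L/2^t$. Take the instance of Observation 5, and define the test points $c_t=(2^t,L(t+\tfrac12))$.

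Set $y=1$ and $x=\Phi(u,v)$ in a constraint of the main class. By (b), this gives a linear inequality in $(u,v)$ that holds on $\Gamma$. If it cuts off a test point, it is an upper bound on $v$, and so it holds on and below every segment between two points of $\Gamma$.

Suppose it cuts off $c_t$ and $c_{t'}$ with $t'\ge t+3$. Then it cuts off their midpoint. The midpoint has first coordinate in $[2^{t'-1},2^{t'}]$ and second coordinate $L(t+t'+1)/2\le L(t'-1)$. It thus lies on or below the segment between points $t'-1$ and $t'$ of $\Gamma$, a contradiction.

Each constraint therefore cuts off at most three of the $3R+1$ test points, and some $c_t$ survives. Choose $\eta$ with $\tau(\eta)=2^t$. The constraints of the selectors hold trivially at $\Psi(\eta,L(t+\frac12))$. By (a) and (b),

$$U_{\mathcal F}(\nu_\eta)\ge Lt+L/2=U_3(\nu_\eta)+L/2.$$

By (c), $z^*\le L(d+1)$, and the result follows. □

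### 5.2. Exact bounds

Lower bounds on the size of knapsack formulations in the original variables are known when one formulation must serve all objective functions [7]. In the next theorem the objective is fixed, and the inequalities may depend on it and may involve several classes.

We use points on a parabola, a standard way to obtain 0–1 sets with large planar projections (see [13]). We also use the fact that two $k$-bit integers can be multiplied by a Boolean circuit of size $O(k\log k)$ [11].

**Theorem 4.** *For every $k\ge2$ there is an instance with $k+1$ classes and $n=O(k\log k)$ items with the following property. Consider a finite system of linear inequalities in $(x,y)$ that is valid for all feasible solutions of M1. If adding it to LP1 gives a bound of at most $U_3(\nu)$ at every node, then it has at least*

$$\tfrac1{\sqrt2}\,(4/3)^{k/2}=2^{\Omega(n/\log n)}$$

*inequalities.*

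*Proof.* Put $\psi(t)=2^{k+1}t-t^2$ and $\Gamma=\{(t,\psi(t)):t=0,\dots,2^k-1\}$. Take a squaring circuit made of $O(k\log k)$ NAND gates. A gate with inputs $\chi_1,\chi_2$ and output $\chi_3$ is expressed by $\chi_1+\chi_2+2\chi_3-\chi_4=2$, with one extra binary variable $\chi_4$. This describes $\Gamma$ with $q=O(k\log k)$. The set is admissible with $\kappa=k$ and $\ell=2k$, since point $t$ is optimal for $\lambda=2^{k+1}-2t$.

Take the instance of Observation 5 and fix $\eta$. By (a) and (b), the system must cut off $\Psi(\eta,\psi(\tau(\eta))+\delta)$ for every $0<\delta\le1$, while it holds for $\delta=0$. As the system is finite, one inequality is tight at $\delta=0$ and violated for all $\delta>0$. On the image of $\Psi$, this inequality reads $v\le\alpha(\eta)$ for an affine function $\alpha$. Hence the sets

$$E=\{\eta\in\{0,1\}^k:\ \alpha(\eta)=\psi(\tau(\eta))\},$$

one for each inequality of this form, cover $\{0,1\}^k$.

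Suppose that $\eta^1+\eta^2=\eta^3+\eta^4$ for four elements of one set $E$, and put $t_c=\tau(\eta^c)$. Since $\tau$ and $\alpha$ are affine,

$$t_1+t_2=t_3+t_4\qquad\text{and}\qquad t_1^2+t_2^2=t_3^2+t_4^2.$$

Thus $\{t_1,t_2\}=\{t_3,t_4\}$, and so $\{\eta^1,\eta^2\}=\{\eta^3,\eta^4\}$. The unordered pairs from $E$ therefore have distinct sums in $\{0,1,2\}^k$. The usual count for such Sidon sets gives $|E|^2/2\le3^k$. Covering $2^k$ points takes at least $2^k/\sqrt{2\cdot3^k}$ of these sets. □

## 6. Conclusions

We determined how many surrogate constraints are needed to reproduce the bounds of two models for KPS under class branching. One constraint per class, read off from the cumulative item, is enough for M1. It is also enough for M3 when every class fits in the knapsack. Without that assumption, the worst-case number per class for an error of $\varepsilon z^*$ in the sense of (16) is $\Theta(1/\varepsilon)$, and exact agreement may take $2^{\Omega(n/\log n)}$ inequalities.

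**Future lines of research.** In the experiments of [9], a general-purpose solver did better on M2 than on M1 despite the weaker bounds. It would be useful to repeat that comparison with break weights. Theorem 4 does not cover formulations with additional variables. It also remains to determine the number of constraints needed when branching on sums of class variables, or when there are several capacity constraints.

## Appendix: Proof of Observation 5

We re-encode the solutions of $B\chi=b$ so that the average encoding of a solution is an affine function of $(u(\chi),v(\chi))$ alone. The encoding uses random complementation and random shifts, as in additive secret sharing. We then turn the new system into a class of items.

### The encoding

We may assume that each $\chi_j$ has a non-zero coefficient in $B$, $u$ or $v$. A *register* consists of binary variables $\alpha_0,\dots,\alpha_{\ell-1},\beta_0,\dots,\beta_{\ell-1},\gamma$. Its value is

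$$V=\sum_{c=0}^{\ell-1}2^c(\beta_c-\alpha_c)+2^\ell\gamma.$$

Introduce binary variables $\sigma$ and $\chi'_1,\dots,\chi'_q$. For each form $\phi\in\{u,v\}$, introduce one register of type 0 and one of type 1, with values $V_\phi^0$ and $V_\phi^1$. Give every register variable $\zeta$ a binary companion $\overline\zeta$. Impose

$$\begin{aligned}
B\chi'&=(1-\sigma)b+\sigma(B\mathbf 1-b),\\
\phi(\chi')&=\sigma\phi(\mathbf 1)+V_\phi^0-V_\phi^1&&\text{for }\phi\in\{u,v\},\\
\zeta+\overline\zeta&=1-\sigma&&\text{in registers of type 0},\\
\zeta+\overline\zeta&=\sigma&&\text{in registers of type 1}.
\end{aligned} \tag{17}$$

There are $q+O(\ell)$ variables, each with a non-zero coefficient in some equation. Put $\widehat u=V_u^0+V_u^1$ and $\widehat v=V_v^0+V_v^1$.

In a binary solution of (17), the registers of type $1-\sigma$ are zero. Let $\chi=\chi'$ if $\sigma=0$, and $\chi=\mathbf 1-\chi'$ if $\sigma=1$. Then $B\chi=b$ and $(\widehat u,\widehat v)=(u(\chi),v(\chi))\in\Gamma$.

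For a real pair $(u_0,v_0)$, define $\Phi(u_0,v_0)$ as follows:

- $\sigma$ and all $\chi'_j$ equal $1/2$, and all $\alpha_c$ and $\beta_c$ equal $1/4$;
- $\gamma=u_0/2^{\ell+1}$ in both registers of $u$, and $\gamma=v_0/2^{\ell+1}$ in both registers of $v$;
- every companion is $\overline\zeta=1/2-\zeta$.

This point satisfies (17) and has $(\widehat u,\widehat v)=(u_0,v_0)$. It lies in the unit cube whenever $0\le u_0,v_0\le2^\ell$.

Now let $(u_0,v_0)\in\Gamma$ come from a solution $\chi$. Choose $\sigma$ uniformly at random, and set $\chi'=\chi$ or $\chi'=\mathbf 1-\chi$ accordingly. In the register of type $\sigma$ for $\phi$, let $\alpha$ encode a uniformly random integer in $[0,2^\ell)$. Let $\beta$ encode $(\alpha+\phi(\chi))\bmod 2^\ell$, and let $\gamma$ be the carry of this addition. Set the other registers to zero, and define the companions by (17).

Every outcome is a binary solution with $(\widehat u,\widehat v)=(u_0,v_0)$. In a register of type $\sigma$, both $\alpha$ and $\beta$ are uniform, and the carry has probability $\phi(\chi)/2^\ell$. The mean of this random solution is therefore $\Phi(u_0,v_0)$.

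If $u_0,v_0>0$, all coordinates of the mean lie strictly between 0 and 1. By admissibility, every variable thus takes both values among the solutions of (17).

### The main class

Add up the equations (17), multiplied by successive powers of a sufficiently large integer, as in [14]. The resulting single equation has the same binary solutions, and all its coefficients are non-zero. Complement the variables with negative coefficients, and transform $\Phi$, $\widehat u$ and $\widehat v$ accordingly. Calling the new variables $x_j$, we obtain

$$e(x):=\sum_ja_jx_j-a_0=0,$$

where all $a_j$ are positive integers. So is $a_0$, because there is a non-zero solution. The functions $\widehat u$ and $\widehat v$ are affine with integer coefficients, and $e$ vanishes on the image of $\Phi$.

Put $D=2^\kappa-1$. Let $\Delta\ge D$ be an integer bound on $|\widehat u|$ and $|\widehat v|$ over the unit cube. For each point of $\Gamma$, fix a multiplier as in the definition of admissibility, and let $\lambda_{\max}$ be the largest of them. Choose integers

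$$M=3\Delta+1,\qquad M'>\lambda_{\max}M+2(1+\lambda_{\max})\Delta.$$

The main class has one item for each $x_j$ and setup capacity 0. Its weights, its profits, its setup cost $f$ and the capacity $C$ are defined by the identities

$$\sum_jw_jx_j=C-D+\widehat u(x)+M\,e(x),\qquad\sum_jp_jx_j-f=\widehat v(x)+M'e(x). \tag{18}$$

The coefficients of $\widehat u$ and $\widehat v$ are at most $2\Delta$ in absolute value, so all $w_j$ and $p_j$ are positive integers. Also $f=M'a_0-\widehat v(0)>0$ and $C=Ma_0+D-\widehat u(0)>2^\kappa$.

There are three kinds of binary vectors $x$.

- If $e(x)\ge1$, the weight exceeds $C$, so $x$ is not a column.
- If $e(x)=0$, then $x$ is a column of weight $C-D+u_0$ and profit $v_0$, for some $(u_0,v_0)\in\Gamma$. Every point of $\Gamma$ arises in this way.
- If $e(x)\le-1$, then for $0\le\lambda\le\lambda_{\max}$ the value $P-\lambda W$ is smaller than that of every column with $e=0$. Indeed, $\widehat v-\lambda\widehat u$ varies by at most $2(1+\lambda_{\max})\Delta<M'-\lambda M$ over the cube.

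The function $g$ of the main class therefore satisfies

$$g(\lambda)=\max_{(u_0,v_0)\in\Gamma}(v_0-\lambda u_0)-\lambda(C-D)\qquad\text{for }0\le\lambda\le\lambda_{\max}. \tag{19}$$

Every item belongs to a column, and some column has positive profit. The assumptions of Section 1 thus hold for this class.

### The selectors

Selector $i$ has setup capacity $2^i$, setup cost 0, and one item of profit 1 and weight 1. It satisfies the assumptions of Section 1 because $C>2^\kappa$. At $\nu_\eta$, the setups of the open selectors use $D-\tau(\eta)$ units of capacity.

By (18), the point $\Psi(\eta,v)$ has total load $C$ and objective value $v$. For $0\le v\le2^\ell$ it lies in the unit cube and satisfies (3). This proves (a).

Let $(\tau(\eta),v)\in\Gamma$. Each binary solution in the average defining $\Phi(\tau(\eta),v)$, together with the setups of the open selectors, is a feasible solution of M1 of value $v$. Hence $\Psi(\eta,v)$ is a convex combination of feasible solutions, and $U_3(\nu_\eta)\ge v$.

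For the reverse inequality, let $\lambda\ge1$ be the multiplier fixed for this point. Each open selector has $g_i(\lambda)=-\lambda2^i$. By (5) and (19),

$$U_3(\nu_\eta)\le\lambda C+\big(v-\lambda\tau(\eta)-\lambda(C-D)\big)-\lambda\big(D-\tau(\eta)\big)=v.$$

This proves (b). Finally, the selectors earn at most $\kappa$ in total, so (c) follows from (19) with $\lambda=0$. □
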